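\documentclass[11pt, letterpaper]{amsart}
\usepackage{amsmath, amssymb}

\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\La{\Lambda}
\newcommand\eps{\varepsilon}
\newcommand\cL{\mathcal{L}}
\newcommand\cM{\mathcal{M}}
\newcommand\cT{\mathcal{T}}
\newcommand\cC{\mathcal{C}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title[When Are Smaller Lots Better?]{When Are Smaller Lots Better in Limit Order Liquidation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how the optimal revenue of a risk-neutral investor in the Bayraktar--Ludkovski liquidation model depends on her lot size. The fill intensity is inversely proportional to the lot size, and a remainder smaller than one lot is sold last. If the position is cut into $n$ equal lots, we show that the revenue is nondecreasing in $n$ for every order book. With a remainder, smaller lots can be worse. Under a positive discount rate, dividing the lot size by $\rho\ge1$ is harmless for all positions and all books if and only if
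\[
\rho\in\{1,\tfrac32,\tfrac53,\tfrac74,\dots\}\cup[2,\infty).
\]
This follows from an explicit bound on the ratio of the two revenues, which is the exact worst case on the discounted infinite horizon. The larger lot never earns more than $(5-\sqrt3)/3\approx1.089$ times as much as the smaller one, and this constant is optimal. If a continuous exchange is also available, the harmless ratios on the discounted infinite horizon are exactly the integers.
\end{abstract}

\maketitle

\section{Introduction}

An investor who sells a large position through limit orders bears execution risk, and the amount of this risk depends on the size of the individual fills. If the same expected flow of shares arrives in smaller pieces, execution is more predictable and quotes can be adjusted to the inventory more finely. One therefore expects smaller lots to bring more revenue, whatever the shape of the limit order book. In this paper we determine when this is true.

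We work in the model of Bayraktar and Ludkovski \cite{BL}, in which an order of size $\Delta$ placed at spread $s$ is filled with intensity $\La(s)/\Delta$. The model builds on \cite{AS} and is closely related to the dynamic pricing problem of Gallego and van Ryzin \cite{GvR}. Much is known about how its value $V^\Delta$ compares with the fluid limit $\Delta\to0$. Convergence is proved in \cite{GvR,BL} and, with risk aversion, in \cite{GL}. For related discrete-time problems, see \cite{WW} for the size of the gap and \cite{JMZ} for sharp worst-case ratios. Such estimates do not order two nearby lot sizes.

The comparisons of two positive lot sizes that we know of concern special books and positions made of whole lots. For power-law books, \cite[Proposition 3.2]{BL} shows that $V^{2\Delta}\le V^\Delta$. For the same books, the normalized revenue sequence of McAfee and te Velde \cite{MtV} is increasing (see \cite[Section 2.2]{BS}), which amounts to monotonicity in the number of lots. Breecher and Stockbridge \cite{BS} observe that this monotonicity can fail when order sizes vary. For the undiscounted exponential book, monotonicity can be deduced from the explicit solution and the economies of scale of the Erlang loss formula \cite{SW}. For an undiscounted book with one price level, it is the monotonicity of the Sz\'asz operators on concave functions \cite{CS}.

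We treat arbitrary books and arbitrary positions. A position that is not a multiple of the lot size leaves an \emph{odd lot}, which we handle as in the two-exchange model of \cite[Section 5.5]{BL}: it is sold by the last fill. Its effect is surprising. For a position of $1000$ shares, lots of $90$ are at least as good as lots of $100$ in every book, while lots of $80$ are strictly worse than lots of $100$ in some discounted problems. The proofs rest on one observation. If the small-lot value function is averaged over a geometrically distributed number of additional lots, the result is a supersolution of the large-lot equation, even when the two inventory grids are unrelated.

A \emph{book} is a nonincreasing function $\La:(0,\infty)\to[0,\infty)$, not identically zero, with $s\La(s)\to0$ as $s\to\infty$. The investor starts with $X_0=x\ge0$ shares and chooses a predictable spread $s_t$, bounded away from zero. She may also place no order. Fills are counted by a process $N$ with intensity $\La(s_t)/\Delta$, and each fill sells $\Delta\wedge X_{t-}$ shares. As in \cite{BL}, the discounted bid price is a martingale and drops out of the problem. The value function is
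\begin{equation}\label{eq:V}
V^\Delta(x,T):=\sup_{(s_t)}\E\left[\int_0^Te^{-rt}s_t\,(\Delta\wedge X_{t-})\,dN_t\right].
\end{equation}
Here $r\ge0$, and $T=\infty$ is allowed when $r>0$. Put
\[
H(p):=\sup_{s>0}\La(s)(s-p),\qquad \cL:=\partial_T+r,\qquad
D_\Delta f(x):=\frac{f(x)-f((x-\Delta)_+)}{x\wedge\Delta}.
\]
The function $H$ is nonnegative, nonincreasing and convex. If $\La$ is bounded, then $H$ is Lipschitz on $\R$ with constant $\La(0+)$. The verification theorem for intensity control \cite[Chapter VII]{Br} then identifies $V^\Delta$ as the unique solution, $C^1$ in $T$, of
\begin{equation}\label{eq:hjb}
\cL V^\Delta=\frac{x\wedge\Delta}{\Delta}\,H(D_\Delta V^\Delta),\qquad V^\Delta(x,0)=V^\Delta(0,T)=0.
\end{equation}
For each $x$ this is a finite triangular system of ordinary differential equations. It shows that $V^\Delta(x,\cdot)=(x/\Delta)V^\Delta(\Delta,\cdot)$ for $x\le\Delta$.

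\begin{rem}\label{rem:reduce}
The value for an unbounded book is the increasing limit of the values for the bounded books $\La(\cdot\vee k^{-1})$. The infinite-horizon value is the increasing limit of the finite-horizon values. When proving an inequality for all books, we therefore assume that $\La$ is bounded and $T<\infty$. Measuring shares in units of $\delta$ replaces $(x,\Delta,\La,V)$ by $(x/\delta,\Delta/\delta,\La/\delta,V/\delta)$, so we may also take the smaller of two lot sizes to be $1$.
\end{rem}

Section \ref{sec:whole} contains the averaging lemma and settles the case of whole lots. Our main result is Theorem \ref{thm:main} in Section \ref{sec:odd}, which compares any two lot sizes. Corollaries \ref{cor:ratios} and \ref{cor:constant} derive from it the set of harmless ratios and the optimal universal constant. Section \ref{sec:two} treats two exchanges. Section \ref{sec:ext} discusses power-law books, changing liquidity and the questions that remain.

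\section{Whole Lots}\label{sec:whole}

The three lemmas of this section concern a bounded book. Inequalities between functions of $T$ are understood to hold for all $T\ge0$. We start with a standard comparison principle.

\begin{lemma}\label{lem:comp}
Let $f,h$ be $C^1$ functions of $T$ with $f(0)\le h(0)$. If $\cL f\le\cL h$ at every point where $f>h$, then $f\le h$. In particular, this holds if $\cL f\le\Phi(T,f)$ and $\cL h\ge\Phi(T,h)$ for some $\Phi$ that is nonincreasing in its second argument.
\end{lemma}

\begin{proof}
Otherwise $e^{-T}(f-h)$ has a positive maximum over some interval $[0,T_0]$, attained at a point $T>0$. At that point $(f-h)'\ge f-h>0$, so $\cL(f-h)>0$, a contradiction.
\end{proof}

Let the lot size be $1$. With the next section in mind, we allow an odd lot $\theta\in[0,1)$ and write
\[
P:=V^1(1,\cdot),\qquad u_j:=V^1(\theta+j,\cdot)\quad(j\ge0),\qquad p_j:=u_j-u_{j-1}\quad(j\ge1).
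\]
Equation \eqref{eq:hjb} becomes
\begin{equation}\label{eq:fine}
\cL P=H(P),\qquad u_0=\theta P,\qquad \cL u_j=H(p_j)\quad(j\ge1).
\end{equation}
For $y\ge0$, let $\hat u(y)$ be the function of $T$ obtained by linear interpolation in $y$ from $\hat u(0)=0$ and $\hat u(\theta+j)=u_j$. For whole lots, the following concavity property is well known \cite{GvR,ZZ}.

\begin{lemma}\label{lem:concave}
We have $P\ge p_1\ge p_2\ge\dots\ge0$. Hence $y\mapsto\hat u(y)$ is nondecreasing and concave.
\end{lemma}

\begin{proof}
Since $\cL p_1=H(p_1)-\theta H(P)\le H(p_1)$, Lemma \ref{lem:comp} gives $p_1\le P$, and then $\cL p_1\ge0$. Suppose that $\cL p_j\ge0$. Wherever $p_{j+1}>p_j$, we have $\cL p_{j+1}=H(p_{j+1})-H(p_j)\le0\le\cL p_j$. Thus $p_{j+1}\le p_j$, and then $\cL p_{j+1}\ge0$. Finally, $\cL p_j\ge0$ and $p_j(0)=0$ imply $p_j\ge0$.
\end{proof}

The next lemma says that one additional lot of size $d\ge1$ is worth no more than $d$ additional shares in unit lots.

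\begin{lemma}\label{lem:key}
Let $d\ge1$ and $y\ge\theta$. Let $f,h,\eps$ be $C^1$ functions of $T$ that vanish at $0$, with $\cL\eps\ge0$. If
\[
f\le\hat u(y)+\eps\qquad\text{and}\qquad\cL h\le H\Bigl(\frac{h-f}{d}\Bigr),
\]
then $h\le\hat u(y+d)+\eps$.
\end{lemma}

\begin{proof}
Let $J$ be a random variable supported on two consecutive nonnegative integers, with $\E J=y-\theta$. Then $\E u_J=\hat u(y)$. Let $G$ be independent of $J$ and geometric on $\{1,2,\dots\}$ with mean $d$, and put $K=J+G$. The variable $G-1$ equals $0$ with probability $1/d$ and otherwise has the law of $G$. Therefore
\[
\E u_{K-1}=\frac1d\,\hat u(y)+\Bigl(1-\frac1d\Bigr)\E u_K,\qquad\text{that is,}\qquad
\E p_K=\frac{\E u_K-\hat u(y)}{d}.
\]
Set $M:=\E u_K+\eps$, so that $\E p_K\le(M-f)/d$. The law of $K$ does not depend on $T$, and the bounds $0\le\cL u_j\le H(0)$ and $0\le u_j\le H(0)T$ allow us to differentiate under the expectation. Since $H$ is convex and nonincreasing,
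\[
\cL M\ge\E H(p_K)\ge H(\E p_K)\ge H\Bigl(\frac{M-f}{d}\Bigr).
\]
Lemma \ref{lem:comp} gives $h\le M$. By concavity, $\E u_K\le\hat u(\theta+\E K)=\hat u(y+d)$.
\end{proof}

\begin{rem}
The geometric variable comes from the classical thinning of point processes. An investor with unit lots can imitate one with lots of size $d$ by counting each of her own fills, with probability $1/d$, as a fill of the other. This uses a random amount of inventory with the correct mean, and concavity removes the randomness.
\end{rem}

\begin{thm}\label{thm:whole}
Let $\hat V^\Delta(\cdot,T)$ be the linear interpolation of the values of $V^\Delta(\cdot,T)$ on $\{0,\Delta,2\Delta,\dots\}$. For every book, discount rate and horizon, $\hat V^\Delta\le\hat V^\delta$ whenever $\delta\le\Delta$. In particular, $n\mapsto V^{x/n}(x,T)$ is nondecreasing for every $x>0$.
\end{thm}

\begin{proof}
Take $\delta=1$ and $\theta=0$, so that $\hat u=\hat V^1$. Lemma \ref{lem:key} with $d=\Delta$ and $\eps=0$ gives $V^\Delta(i\Delta,\cdot)\le\hat u(i\Delta)$ by induction on $i$. The concavity of $\hat u$ extends the inequality to the points in between.
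\end{proof}

Thus the convergence to the fluid limit in \cite{BL} is monotone along the full sequence $\Delta=x/n$. For $r=0$, the theorem says that the optimal revenue per item $V^1(n,nT)/n$ in the problem of \cite{GvR} is nondecreasing in $n$.

\begin{rem}
On the infinite horizon, \eqref{eq:hjb} reads $rV^\Delta(x)=H(D_\Delta V^\Delta(x))$ for $x\ge\Delta$. Since $H$ is strictly decreasing where it is positive, the marginal value $D_{x/n}V^{x/n}(x)$ is nonincreasing in $n$. If the maximizer in the definition of $H(p)$ exists and is unique, it is nondecreasing in $p$, so the optimal initial spread is also nonincreasing in $n$. This behavior was observed numerically for a power-law book in \cite[Section 5.1]{BL}.
\end{rem}

\section{Positions with an Odd Lot}\label{sec:odd}

Fix $0<\delta\le\Delta\le x$ and write
\[
\rho=\frac\Delta\delta,\qquad \frac x\delta=m+\theta,\qquad \frac x\Delta=n+\eta,\qquad z=\frac1{1-\theta},
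\]
where $m\ge n\ge1$ are integers and $\theta,\eta\in[0,1)$. Define
\begin{equation}\label{eq:g}
\begin{gathered}
g_1:=1+\theta-\rho(1+\eta),\qquad g_2:=1+\theta-\rho\eta-(1-\eta)z,\\
g:=\max\{0,g_1,g_2\},\qquad c:=\frac{g}{m-1+z}.
\end{gathered}
\end{equation}
We shall also use the identity
\begin{equation}\label{eq:kappa}
(1-\theta)g_2=\eta-\kappa,\qquad\text{where }\kappa:=\theta^2+\rho\eta(1-\theta).
\end{equation}
If $\eta\le\theta$, then $\kappa\ge\theta\eta+\eta(1-\theta)=\eta$, and so $g_2\le0$.

\begin{thm}\label{thm:main}
Let $0<\delta\le\Delta\le x$.
\begin{enumerate}
\item[(i)] For every book, discount rate and horizon, $V^\Delta(x,T)\le(1+c)V^\delta(x,T)$.
\item[(ii)] For every $r>0$,
\[
\sup_\La\frac{V^\Delta(x,\infty)}{V^\delta(x,\infty)}=1+c.
\]
\item[(iii)] Fix $r>0$ and $0<T\le\infty$. Then $V^\Delta(x,T)\le V^\delta(x,T)$ for every book if and only if $g=0$.
\end{enumerate}
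\end{thm}

\begin{rem}\label{rem:special}
If $\delta$ divides $x$, then $g=0$. If $\Delta$ divides $x$, then $g=0$ exactly when
\[
\delta+(x\bmod\delta)\le\Delta,
\]
that is, when one small lot and the odd lot together fit in one large lot. For $x=1000$ and $\Delta=100$, this holds for $\delta=90$. It fails for $\delta=80$, where $c=1/52$.

Positions $x\le\Delta$ always satisfy $V^\Delta(x,T)\le V^\delta(x,T)$. Indeed, $V^d(x,T)$ is nonincreasing in $d\ge x$ by \eqref{eq:hjb} and Lemma \ref{lem:comp}. This reduces the claim to $\delta\le\Delta=x$, where the displayed condition holds.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Take $\delta=1$ and keep the notation of Section \ref{sec:whole}. For the large lots, put $A:=V^\rho(\rho,\cdot)/\rho$ and $U_i:=V^\rho(\rho(\eta+i),\cdot)$. Then
\begin{equation}\label{eq:coarse}
\rho\,\cL A=H(A),\qquad U_0=\rho\eta A,\qquad \cL U_i=H\Bigl(\frac{U_i-U_{i-1}}\rho\Bigr)\quad(i\ge1).
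\end{equation}
Lemma \ref{lem:comp} gives $A\le P$. Lemma \ref{lem:concave}, applied to lots of size $\rho$, gives $U_1\le\rho(1+\eta)A$.

Let $\gamma:=(m-1)c$, so that $\gamma+cz=g$, and let $y_i:=\rho(\eta+i)+\gamma$. We claim that for $i=0$ or for $i=1$,
\begin{equation}\label{eq:claim}
y_i\ge\theta\qquad\text{and}\qquad U_i\le\hat u(y_i)+cu_1.
\end{equation}
Granting this, Lemma \ref{lem:key} with $d=\rho$ and $\eps=cu_1$ extends \eqref{eq:claim} to all larger $i$. Since $y_n=x+\gamma$, Lemma \ref{lem:concave} then yields
\[
U_n\le u_m+\gamma p_{m+1}+cu_1\le u_m+c\,(u_1+p_2+\dots+p_m)=(1+c)u_m,
\]
which is (i). We prove \eqref{eq:claim} with $i=1$ when $\rho\eta\le\theta$ and with $i=0$ when $\rho\eta>\theta$. In the former situation $\eta\le\theta$, so $g_2\le0$.

\smallskip\noindent\emph{Case 1: $\rho\eta\le\theta$ and $g_1\le0$.}
Here $c=\gamma=0$, and $d:=\rho(1+\eta)-\theta$ lies in $[1,\rho]$. Hence
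\begin{align*}
\frac{U_1-U_0}{\rho}&=A-\frac{\rho(1+\eta)A-U_1}{\rho}\\
&\ge A-\frac{\rho(1+\eta)A-U_1}{d}=\frac{U_1-\theta A}{d}\ge\frac{U_1-u_0}{d}.
\end{align*}
It follows that $\cL U_1\le H((U_1-u_0)/d)$. Lemma \ref{lem:key} with $y=\theta$, $f=u_0$ and $\eps=0$ gives $U_1\le\hat u(\theta+d)=\hat u(y_1)$.

\smallskip\noindent\emph{Case 2: $\rho\eta\le\theta$ and $g_1>0$.}
Here $g=g_1\le\theta$. Put $t:=cz\in(0,g]$, so that $y_1=1+\theta-t>\theta$ and
\[
M:=\hat u(y_1)+cu_1=tu_0+(1-t\theta)u_1.
\]
Let $\bar p:=t\theta P+(1-t\theta)p_1\le P$. By \eqref{eq:fine} and convexity,
\[
\cL M=t\theta H(P)+(1-t\theta)H(p_1)\ge H(\bar p).
\]
Moreover, $\theta-t\theta^2\ge\theta-g=\rho-1+\rho\eta$, and therefore
\[
M=\bar p+(\theta-t\theta^2)P\ge\bar p+(\rho-1)P+\rho\eta P\ge\rho\bar p+U_0.
\]
Thus $\cL M\ge H((M-U_0)/\rho)$, and Lemma \ref{lem:comp} gives $U_1\le M$.

\smallskip
In the remaining cases $\rho\eta>\theta$, so $\eta>0$ and $w:=y_0-\theta>0$. By \eqref{eq:coarse}, $\cL U_0=\eta H(U_0/(\rho\eta))$. It suffices to find $M\le\hat u(y_0)+cu_1$ with $M(0)=0$ and
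\begin{equation}\label{eq:super0}
\cL M\ge\eta H\Bigl(\frac{M}{\rho\eta}\Bigr).
\end{equation}

\noindent\emph{Case 3: $\rho\eta>\theta$ and $w\le1$.}
Take $M:=\hat u(y_0)+cu_1=(1-w)u_0+(w+c)u_1$. Then
\[
\cL M=(1-w)\theta H(P)+(w+c)H(p_1).
\]
By \eqref{eq:kappa}, the sum of the two coefficients is
\[
k:=(1-w)\theta+w+c=\kappa+(1-\theta)(\gamma+cz)\ge\kappa+(1-\theta)g_2=\eta.
\]
Define $\bar p\in[0,P]$ by $k\bar p=(1-w)\theta P+(w+c)p_1$. Convexity gives $\cL M\ge kH(\bar p)\ge\eta H(\bar p)$. Also
\[
M=k\bar p+(w+c)\theta P\ge(\theta+w+c+c\theta)\,\bar p\ge\rho\eta\,\bar p,
\]
and \eqref{eq:super0} follows.

\smallskip\noindent\emph{Case 4: $\rho\eta>\theta$ and $w>1$.}
Take $M:=\hat u(y_0)=\E u_J$, where $J\ge1$ is supported on two consecutive integers and has mean $w$. Since $\hat u$ is concave and $\hat u(0)=0$,
\[
\E p_J=\hat u(y_0)-\hat u(y_0-1)\le\frac M{y_0}\le\frac M{\rho\eta}.
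\]
As $\cL M=\E H(p_J)\ge H(\E p_J)$ and $\eta<1$, we obtain \eqref{eq:super0}.
\end{proof}

The extremal books have two levels: abundant liquidity at a low spread, and a rare buyer at a very high spread. The same contrast between a sure prize and a long shot is familiar from the extremal examples for prophet inequalities.

\begin{lemma}\label{lem:test}
Let $r>0$, $0<T\le\infty$ and $\zeta\ge0$. For large $B$, consider the book $\La=B\,1_{(0,1]}+(r\zeta/B)\,1_{(1,B]}$. Then
\[
\lim_{B\to\infty}V^\Delta(x,T)=\phi(x,T):=e^{-rT}x+(1-e^{-rT})F_\Delta(x),
\]
where
\[
F_\Delta(x):=\max\Bigl\{x-y+\zeta\,\frac{y\wedge\Delta}{\Delta}\;:\;y=(x-j\Delta)_+,\ j=0,1,\dots\Bigr\}.
\]
\end{lemma}

\begin{proof}
The definition gives $D_\Delta F_\Delta\ge1$, so $D_\Delta\phi\ge1$. For $p\ge1$ we have $H(p)\le r\zeta$. Hence
\[
\cL\phi=rF_\Delta(x)\ge r\zeta\,\frac{x\wedge\Delta}\Delta\ge\frac{x\wedge\Delta}\Delta H(D_\Delta\phi).
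\]
Lemma \ref{lem:comp} and induction on the number of lots give $V^\Delta\le\phi$ for every $B$.

Conversely, let $y$ attain the maximum. The investor quotes $1$ until her inventory is $y$, then quotes $B$, and, if $T<\infty$, returns to $1$ at time $T-B^{-1/2}$. As $B\to\infty$, the duration of the first phase tends to zero and its expected revenue tends to $x-y$. If $y>0$, a fill worth $B(y\wedge\Delta)$ arrives in the second phase at rate $r\zeta/(B\Delta)$. Its expected discounted value tends to $\zeta(1-e^{-rT})(y\wedge\Delta)/\Delta$. For finite $T$, the probability of such a fill tends to zero, so the last phase contributes $e^{-rT}y$ in the limit. The three terms add up to $\phi(x,T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
Take $\delta=1$. In the definition of $F_\Delta$ it never pays to keep more than the odd lot and one whole lot. Thus
\begin{align*}
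F_1(x)&=\max\{x,\ m+\theta\zeta,\ m-1+\zeta\},\\
F_\rho(x)&=\max\{x,\ x-\rho\eta+\eta\zeta,\ x-\rho(1+\eta)+\zeta\}.
\end{align*}
Suppose that $g>0$ and choose $\zeta=z$. Then $F_1(x)=m-1+z\ge x$, and the last two entries of $F_\rho(x)$ are $F_1(x)+g_2$ and $F_1(x)+g_1$. Hence $F_\rho(x)=F_1(x)+g=(1+c)F_1(x)$. By Lemma \ref{lem:test}, $V^\rho(x,T)-V^1(x,T)$ tends to $(1-e^{-rT})g>0$, and for $T=\infty$ the ratio tends to $1+c$. If $g=0$, the choice $\zeta=0$ gives a ratio tending to $1$. Together with (i), this proves both statements.
\end{proof}

\begin{rem}
Parts (ii) and (iii) remain true if we admit only smooth decreasing books with $\La\La''<2(\La')^2$, as in \cite[Theorem 5.1]{BL}. Given a two-level book, let $\tilde H$ be the convolution of its $H$ with a narrow Gaussian, plus $\eps e^{-p}$. Define $\tilde\La(s(p))=-\tilde H'(p)$, where $s(p)=p-\tilde H(p)/\tilde H'(p)$. Then $s'>0$ and $s+\tilde\La/\tilde\La'=p$, which gives the regularity condition. The Hamiltonian of $\tilde\La$ is $\tilde H$ on $[0,\infty)$. By Lemma \ref{lem:comp}, the value functions change by at most $r^{-1}\sup_{p\ge0}|H-\tilde H|$, which can be made arbitrarily small.
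\end{rem}

We can now determine which reductions of the lot size are harmless for all positions at once.

\begin{cor}\label{cor:ratios}
Fix $r>0$, $0<T\le\infty$ and $\rho=\Delta/\delta\ge1$. The inequality $V^\Delta(x,T)\le V^\delta(x,T)$ holds for all $x\ge0$ and all books if and only if
\[
\rho\ge2\qquad\text{or}\qquad\rho=2-\frac1b\ \text{ for some integer }b\ge1.
\]
The condition is also sufficient when $r=0$.
\end{cor}

\begin{proof}
By Remark \ref{rem:special} we may assume $x\ge\Delta$. Put $\omega:=\rho\eta-\theta=m-\rho n$. We first show that
\begin{equation}\label{eq:window}
g>0\quad\Longrightarrow\quad\rho-1<|\omega|<1.
\end{equation}
If $g_1=1-\rho-\omega$ is positive, then $-1<\omega<1-\rho$. For $g_2$ we use \eqref{eq:kappa}, in which $\kappa=\theta+(1-\theta)\omega$. If $\omega\le0$, then $\eta\le\theta$. If $\omega\ge1$, then $\kappa\ge1$. If $0<\omega\le\rho-1$, then
\[
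\rho\kappa\ge(1+\omega)\kappa=\theta+\omega+(1-\theta)\omega^2\ge\rho\eta.
\]
In all three cases $g_2\le0$, which proves \eqref{eq:window}.

The interval $(\rho-1,1)$ is empty if $\rho\ge2$. If $\rho=2-1/b$, it contains no multiple of $1/b$, whereas $\omega$ is such a multiple. In both cases $g=0$, and Theorem \ref{thm:main}(i) applies.

For any other $\rho\in(1,2)$ there is an $n\ge1$ such that the fractional part of $n\rho$ exceeds $\rho-1$. For irrational $\rho$ this follows from density. If $\rho=a/b$ in lowest terms, then $a\le2b-2$, and we choose $n$ with $na\equiv-1\pmod b$. For $x=n\Delta$ we obtain $\eta=0$ and $g_1=1+\theta-\rho>0$. Theorem \ref{thm:main}(iii) completes the proof.
\end{proof}

\begin{cor}\label{cor:constant}
For every book, discount rate, horizon and position, and all $\delta\le\Delta$,
\[
V^\Delta(x,T)\le\frac{5-\sqrt3}{3}\,V^\delta(x,T).
\]
For $r>0$ and $T=\infty$, the constant cannot be lowered.
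\end{cor}

\begin{proof}
We may assume $\delta=1$, $x\ge\Delta$ and $\theta>0$. We claim that $g\le\theta-\theta/m$. This holds for $g_1$ because
\[
\rho(1+\eta)=x\,\frac{1+\eta}{n+\eta}\ge\frac xn\ge1+\frac\theta m.
\]
If $n=m$, then $\eta\le\theta$ and $g_2\le0$. If $n<m$, then both $\rho$ and $z$ are at least $1+\theta/m$, and the claim for $g_2$ follows from \eqref{eq:g}. By the Cauchy--Schwarz inequality,
\[
c\le\frac{m-1}{m}\Bigl(\frac m\theta+\frac1{1-\theta}\Bigr)^{-1}\le\frac{m-1}{m(1+\sqrt m)^2}.
\]
Equality holds throughout when $\Delta=x/m$ and $\theta=\sqrt m/(1+\sqrt m)$. For $m=1,2,3$ the right-hand side equals $0$, $(3-2\sqrt2)/2\approx0.0858$ and $(2-\sqrt3)/3\approx0.0893$. Its logarithmic derivative in $t=\sqrt m$ is $2/(t^2-1)-2/t$, which is negative for $m\ge3$. So the largest value of $c$ is $(2-\sqrt3)/3$, and Theorem \ref{thm:main} gives both assertions.
\end{proof}

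\section{Trading on Two Exchanges}\label{sec:two}

In the multi-scale model of \cite[Section 5.5]{BL}, the investor can also sell continuously on a second exchange. We consider this model with general books $\La_0,\La_1$, whose Hamiltonians we denote by $H_0,H_1$. The block exchange works as before, with lots of size $\Delta$ and intensity $\La_1(s)/\Delta$. On the continuous exchange, a quote $s$ allows the investor to sell at any rate $a\le\La_0(s)$. The revenue rate at a feasible selling rate $a$ is thus
\[
R(a):=a\sup\{s:\La_0(s)\ge a\},\qquad R(0):=0.
\]
Note that $R(a)/a$ is nonincreasing and that $R(a)\le pa+H_0(p)$. The value function $W^\Delta(x,T)$ is associated with the equation
\begin{equation}\label{eq:two}
\cL W=H_0(W_x)+\frac{x\wedge\Delta}{\Delta}H_1(D_\Delta W).
\end{equation}
The inventory no longer stays on a grid, and the answer to our question changes.

\begin{thm}\label{thm:two}
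Let $0<\delta\le\Delta$.
\begin{enumerate}
\item[(i)] If $\Delta/\delta$ is an integer, then $W^\Delta(x,T)\le W^\delta(x,T)$ for every pair of books, discount rate, horizon and position.
\item[(ii)] If $\Delta/\delta$ is not an integer, then for every $x>\Delta$ and $r>0$ there is a pair of books with $W^\Delta(x,\infty)>W^\delta(x,\infty)$.
\end{enumerate}
\end{thm}

\begin{rem}
As noted in \cite{BL}, $W^\delta$ need not be concave. The proof shows that its increments over one lot are nevertheless nonincreasing. Properties of this kind are used in inventory models with batch ordering \cite{HJ}. The exchange of paths in Step 2 is modeled on sample-path proofs of concavity such as that of \cite{ZZ}.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:two}(i)]
As in Remark \ref{rem:reduce}, assume that the books are bounded and $T<\infty$. Fix $\mu\ge\La_1(0+)/\delta$. For $d\in\{\delta,\Delta\}$, we realize the block exchange by a Poisson stream of buyers with rate $\mu$, each of whom accepts a quote $s$ with probability $\pi_d(s)=\La_1(s)/(\mu d)$. For $f$ with $f(0)=0$, let $\cM_df(0)=0$ and
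\begin{align*}
\cM_df(y)&:=\sup_s\Bigl\{\pi_d(s)\bigl[s(y\wedge d)+f((y-d)_+)\bigr]+(1-\pi_d(s))f(y)\Bigr\}\\
&\phantom{:}=f(y)+\frac{y\wedge d}{\mu d}H_1(D_df(y)).
\end{align*}
For functions of $(x,T)$, define
\[
\cT_df(x,T):=\sup_\xi\int_0^Te^{-(r+\mu)t}\bigl[R(-\dot\xi_t)+\mu\,\cM_df(\xi_t,T-t)\bigr]dt,
\]
where $\xi$ ranges over nonnegative absolutely continuous paths from $x$ with feasible selling rates. Both operators preserve order. This is the usual first-jump recursion for piecewise deterministic control \cite[Chapter 8]{BR}: $\cT_d^k0$ is the optimal revenue up to the arrival of the $k$th buyer. By monotone convergence, $\cT_d^k0\uparrow W^d$.

Let $\cC$ be the class of continuous functions $f(x,T)\ge0$ with $f(0,T)=0$ for which $D_\delta f$ is nonincreasing in $x>0$. We suppress the argument $T$ when it is fixed.

\smallskip\noindent\emph{Step 1: $\cM_\delta$ preserves $\cC$.}
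Let $f\in\cC$, $p=D_\delta f$ and $h=H_1/(\mu\delta)$. The function $h$ is nonnegative, nonincreasing and $1$-Lipschitz. Continuity of $\cM_\delta f$ at $y=0$ follows from $h(p(y))\le h(0)$ for $y\le\delta$. We have
\[
D_\delta\cM_\delta f(y)=\bigl[p(y)+h(p(y))\bigr]-1_{\{y>\delta\}}\frac{(y-\delta)\wedge\delta}{\delta}\,h(p(y-\delta)).
\]
The bracket is nonincreasing in $y$. The subtracted term is a product of nonnegative nondecreasing functions. Hence $\cM_\delta f\in\cC$.

\smallskip\noindent\emph{Step 2: $\cT_\delta$ preserves $\cC$.}
Let $f\in\cC$ and $F=\cT_\delta f$. Shifting a path up by $\eps$, or down by $\eps$ and stopping it at zero, changes the integral of $R$ by at most $\inf_{p>0}\{p\eps+TH_0(p)\}$. This tends to zero with $\eps$. Since $R$ is bounded and $\cM_\delta f$ is continuous, $F$ is continuous.

If $x\le\delta$ and $0<\beta<1$, the path $\beta\xi$ earns at least $\beta$ times as much as a path $\xi$ from $x$, by Step 1 and the monotonicity of $R(a)/a$. So $D_\delta F(x)=F(x)/x$ is nonincreasing on $(0,\delta]$.

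It remains to show that, for $0\le a<b$,
\begin{equation}\label{eq:swap}
F(b+\delta)+F(a)\le F(b)+F(a+\delta).
\end{equation}
Take paths $\xi$ from $b+\delta$ and $\chi$ from $a$. Let $\sigma$ be the first time at which $\xi-\chi=\delta$, or $T$ if there is none. Consider the pair of paths equal to $(\xi-\delta,\chi+\delta)$ up to $\sigma$ and to $(\chi,\xi)$ afterwards. These paths are admissible and start from $b$ and $a+\delta$. The sum of the two $R$ terms is unchanged at almost every time. Before $\sigma$, Step 1 gives
\[
\cM_\delta f(\xi)+\cM_\delta f(\chi)\le\cM_\delta f(\xi-\delta)+\cM_\delta f(\chi+\delta),
\]
and after $\sigma$ the sum of these terms is unchanged. This proves \eqref{eq:swap}.

\smallskip\noindent\emph{Step 3: comparison.}
Let $f\in\cC$. Since $\Delta/\delta$ is an integer, $D_\Delta f(y)$ is a weighted average of the numbers $D_\delta f(y-j\delta)$ with $0\le j<\Delta/\delta$ and $j\delta<y$. Hence $D_\Delta f\ge D_\delta f$. Also $(y\wedge\Delta)/\Delta\le(y\wedge\delta)/\delta$. It follows that $\cM_\Delta f\le\cM_\delta f$, and so $\cT_\Delta f\le\cT_\delta f$. By Step 2 and induction,
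\[
\cT_\Delta^{k+1}0\le\cT_\Delta\cT_\delta^k0\le\cT_\delta^{k+1}0.
\]
Letting $k\to\infty$ proves (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}(ii)]
We choose books for which it is best to sell exactly $\Delta$ shares at once. Put $y_*=x-\Delta>0$ and $S=e^{y_*}$, and take
\[
\La_0=r\,1_{(0,S]},\qquad\La_1=B\,1_{(0,1]}.
\]
Then $H_0(p)=r(S-p)_+$ and $H_1(p)=B(1-p)_+$. Define
\[
\bar W(y):=S\bigl(1-e^{-(y\wedge y_*)}\bigr)+(y-y_*)_+.
\]
This function is $C^1$ and satisfies
\begin{equation}\label{eq:Wbar}
\bar W'(y)\ge1+(y_*-y)_+,\qquad\bar W(y)+\bar W'(y)=S+(y-y_*)_+.
\end{equation}
With lots of size $\Delta$, the investor can sell one lot at spread $1$ and then sell the rest continuously at spread $S$. Hence $\liminf_{B\to\infty}W^\Delta(x,\infty)\ge\bar W(x)$.

For lots of size $\delta$, consider
\[
\phi:=\bar W-\psi,\qquad\psi(y):=\eps\sin^2\bigl(\pi(y-y_*)_+/\delta\bigr).
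\]
We check that $D_\delta\phi\ge1$ for small $\eps>0$. If $y\le y_*$ or $y\ge y_*+\delta$, then $D_\delta\psi(y)=0$, and \eqref{eq:Wbar} suffices. Otherwise put $b=y_*+\delta-y\in(0,\delta)$. By \eqref{eq:Wbar},
\[
\phi(y)-\phi((y-\delta)_+)-y\wedge\delta\ge\tfrac12(b\wedge y_*)^2-\eps\pi^2b^2/\delta^2,
\]
which is nonnegative for all such $b$ once $\eps$ is small. In particular $\phi\ge0$ and $H_1(D_\delta\phi)=0$.

Next, $\psi+\psi'\le(y-y_*)_+$ for small $\eps$, so $\phi+\phi'\ge S$ and $r\phi\ge H_0(\phi')$. Thus $\phi$ is a nonnegative $C^1$ stationary supersolution of \eqref{eq:two}, with $\eps$ independent of $B$. Under any strategy, the discounted revenue up to time $t$ plus $e^{-rt}\phi(X_t)$ is therefore a supermartingale. For every $B$ we obtain
\[
W^\delta(x,\infty)\le\phi(x)=\bar W(x)-\eps\sin^2(\pi\Delta/\delta).
\]
The last term is nonzero because $\Delta/\delta$ is not an integer. Taking $B$ large proves (ii).
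\end{proof}

\section{Examples and Extensions}\label{sec:ext}

\subsection{Numerical Example: Power-Law Books}
Loss of monotonicity does not require extreme books. In a power-law book it occurs just below every lot size that divides the position into two or more lots.

\begin{prop}\label{prop:power}
Let $\La(s)=\lambda s^{-\alpha}$ with $\alpha>1$, let $r>0$, $x>0$ and $n\ge2$. Then $V^\delta(x,\infty)<V^{x/n}(x,\infty)$ for all $\delta<x/n$ sufficiently close to $x/n$.
\end{prop}

\begin{proof}
Put $q=\alpha/(\alpha-1)$. Since $H(p)$ is proportional to $p^{1-\alpha}$, the stationary form of \eqref{eq:hjb} gives
\[
V^{x/y}(x,\infty)=C\,(x/y)^{1/q}\varphi(y),
\]
where $C$ depends only on $\lambda,\alpha,r$, and
\[
\varphi(y)=y\quad(0\le y\le1),\qquad\varphi(y-1)=\varphi(y)-\varphi(y)^{1-q}\quad(y\ge1).
\]
Let $b_n=\varphi(n)^q$ and $\ell_n=\varphi'(n+)/\varphi(n)$. It suffices to show that $\ell_n<1/(qn)$. Differentiating the recursion, we find
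\[
\ell_1=\frac1q,\qquad\frac{\ell_n}{\ell_{n-1}}=\frac{b_n-1}{b_n-1+q}\quad(n\ge2).
\]
Bernoulli's inequality gives $b_{n-1}=b_n(1-1/b_n)^q>b_n-q$. As $b_1=1$, we get $b_n-1<(n-1)q$. Hence $\ell_n/\ell_{n-1}<(n-1)/n$, and the claim follows.
\end{proof}

For $\alpha=2$, the ratio of $V^\Delta(x,\infty)$ to the fluid value $v(x)=\sqrt{\lambda x/(2r)}$ is $\varphi(y)/\sqrt{2y}$, where $y=x/\Delta$. The recursion gives the following values.
\[
\begin{array}{c|cccccc}
x/\Delta&2&2.1&3&10&10.25&11\\\hline
V^\Delta/v&0.8090&0.8077&0.8554&0.9416&0.9396&0.9458
\end{array}
\]
The ratio increases along the integers, as Theorem \ref{thm:whole} requires, and dips in between.

\subsection{Changing Liquidity}
Suppose that the book depends on the time to maturity and on an observed, exogenous finite-state Markov chain with generator $Q$. Assume that the books are uniformly bounded and that $H$ is continuous in time. Then \eqref{eq:hjb} holds with $\cL=\partial_T+r-Q$. Lemma \ref{lem:comp} remains valid, because $Q(f-h)\le0$ at a maximum taken over both time and regime. Our upper bounds on $V^\Delta$ in terms of $V^\delta$ use only that lemma, the linearity of $\cL$, and the fact that $H$ is nonnegative, nonincreasing and convex in $p$.

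Consequently Theorem \ref{thm:whole}, Theorem \ref{thm:main}(i), the sufficiency in Corollary \ref{cor:ratios} and the inequality in Corollary \ref{cor:constant} hold in every regime, with the same constants. By truncation, they also hold for the regime-switching power-law books of \cite[Section 5.4]{BL}.

\subsection{Remaining Questions}
Our extremal examples use discounting, which makes it costly to hold a lot in reserve for a rare buyer. For $r=0$ and a fixed book, the conditions of Corollary \ref{cor:ratios} and Theorem \ref{thm:two} are sufficient, but we have not shown that they are necessary. Theorem \ref{thm:main} also depends on the convention that the odd lot is sold last. We do not know the harmless ratios for an investor who may choose when to sell it.

\end{document}
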